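# Polynomial-size pure dynamic programs approximate the 0/1 Knapsack Problem but not its minimization version

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 0/1 Knapsack Problem and its minimization version are equivalent as exact problems, and greedy algorithms approximate both within a factor of 2. We show that the two versions behave very differently for pure dynamic programs, that is, (max,+) or (min,+) circuits that may depend arbitrarily on the weights and the capacity, but not on the profits. For the minimization version with $n$ items, approximation within a factor $r$ requires size $2^{\Omega(n/(r\log^3 n))}$ on suitable random weights. Size $n^{O(1)}2^{O(n\log n/r)}$ suffices for all weights and $1\le r\le n$. Hence the best worst-case factor at polynomial size is $n$, up to logarithmic factors. For the maximization version, the worst-case size needed for a fixed relative error $\varepsilon<1/3$ is $n^{\Theta(1/\varepsilon)}$.

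*Keywords:* 0/1 Knapsack Problem; Minimization Knapsack Problem; Approximation; Dynamic programming; Tropical circuits

## 1. Introduction

An instance of the 0/1 Knapsack Problem (KP) consists of items $i\in[n]=\{1,\dots,n\}$ with positive integer weights $w_i$ and profits $p_i$, and an integer capacity $c$. We write $w(X)$ and $p(X)$ for the total weight and profit of a set $X$, and assume $0\le c<w([n])$.

KP
$$\max\{p(X): X\subseteq[n],\ w(X)\le c\}.\tag{1}$$

Passing to the set of items left out, with the demand $d:=w([n])-c$, gives the Minimization Knapsack Problem (MinKP).

MinKP
$$\min\{p(Y): Y\subseteq[n],\ w(Y)\ge d\}.\tag{2}$$

A set $Y$ with $w(Y)\ge d$ is called a *cover*. The optimal value of the problem under discussion is denoted by $z^*(p)$.

Güntzer and Jungnickel [10] pointed out that a guarantee for one version need not carry over to the other. They also showed that the greedy method can be adapted to serve both: if every item fits into the knapsack, their algorithm MinGreedy is within a factor of 2 for each version. We ask whether dynamic programming can be adapted in the same way.

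A *pure dynamic program* for the MinKP is an acyclic digraph. Each source holds a variable $p_i$ or a real constant. Every other node computes the minimum or the sum of its two predecessors, and one node gives the output $F(p)$. For the KP, maximum replaces minimum. The *size* is the number of nodes. The digraph may depend in any way on the weights and the capacity, but it has to work for all profits.

This is the usual model of tropical circuits [13,16]. It contains Bellman's recursion [4] and its variants that round weights or merge states. It also contains shortest path computations in any network that is built from the weights and whose arc lengths are sums of profits. It does not contain the classical approximation schemes [11], which scale the profits and use them as states.

## 2. Summary of approximation ratios

A program for the KP is *$\varepsilon$-approximate* if $(1-\varepsilon)z^*(p)\le F(p)\le z^*(p)$ for all profits. A program for the MinKP has *factor* $r$ if $z^*(p)\le F(p)\le r\,z^*(p)$ for all profits. Table 1 lists known results together with those of this paper, which are in italics.

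**Table 1.** Approximation ratios and complexities

| Problem | Method | Reference | Guarantee | Complexity |
|---|---|---|---|---|
| KP | MinGreedy (not pure) | [10] | $\varepsilon=1/2$ | time $O(n\log n)$ |
| | Bellman | [4] | exact | size $O(nc)$ |
| | *DropOne* | Theorem 1 | $\varepsilon=1/k$ | size $O(n^4+k^2n^k)$ |
| | *Any pure program*ᵃ | Theorem 2 | $\varepsilon<1/k$ | size $\ge(n/k^4)^{k/3}$ |
| MinKP | MinGreedy (not pure) | [10] | factor 2 | time $O(n\log n)$ |
| | Bellman | [4] | exact | size $O(nd)$ |
| | *Carry* | Theorem 3 | factor $r\le n$ | size $n^{O(1)}2^{O(n\log n/r)}$ |
| | *Any pure program*ᵇ | Theorem 4 | factor $r$ | size $2^{\Omega(n/(r\log^3n))}$ |

ᵃ For suitable weights, $k$ divisible by 3 and $n>k$ prime. ᵇ For suitable weights and large even $n$.

The main result is Theorem 4. For its weights, a pure program needs size $2^{\Omega(n/\log^3n)}$ to match the factor 2 of MinGreedy, and a program of polynomial size has factor $\Omega(n/\log^4 n)$. The complementary KP, with the same weights, can be approximated to any fixed accuracy at polynomial size. The two upper bounds adapt known ideas and serve to locate the lower bounds.

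Lower bounds for exact tropical circuits go back to Jerrum and Snir [13]. Jukna and Seiwert showed that the greedy method can be exponentially faster than exact pure programs [15], and they began the systematic study of approximating programs [16]. They exclude every finite factor for minimization problems whose feasibility question needs large monotone Boolean circuits. That method cannot apply to the MinKP, since weighted threshold functions have monotone circuits of polynomial size (Beimel and Weinreb [3]).

For a single knapsack constraint, de Colnet [8] proved a lower bound for exact representations by decomposable circuits. In such circuits an item is never used twice. A program with factor $r$ may use each item about $r$ times, and this is the main difficulty here. We know of no earlier superpolynomial lower bound for approximating the MinKP by pure programs. Linear programs do much better: quasi-polynomial size suffices for a factor $2+\varepsilon$ [1].

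## 3. Approximate dynamic programs for the KP

We begin with a description of pure programs that is used for both versions. A *derivation* of a node is a tree obtained by unfolding the digraph from that node. We keep both predecessors of a sum and one predecessor of a minimum or maximum. Leaves holding a variable $p_i$ are *item leaves*, and the items occurring there form the *item set*. If no node is named, we mean a derivation of the output. The following observation is essentially contained in [16].

**Lemma 1.** *(a) In an $\varepsilon$-approximate program for the KP, no derivation contains an item twice, and every item set has weight at most $c$. If $w(X)\le c$, some derivation contains at least $(1-\varepsilon)|X|$ items of $X$.*

*(b) In a program with factor $r$ for the MinKP, every item set is a cover. For every cover $Y$, some derivation uses only items of $Y$ and has at most $r|Y|$ item leaves.*

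**Proof.** The value $F(p)$ is the maximum or minimum, over all derivations, of the sum of the leaves. Replace $p$ by $tp$, divide by $t$ and let $t\to\infty$. This shows that the guarantee survives if all constants are set to 0. By homogeneity and continuity it then holds for all real $p\ge0$.

For (a), let $p$ be the indicator vector of a single item, of an item set, and of $X$, respectively. For the first part of (b), put $p=0$ on the item set and $p=1$ elsewhere. For the second part, put $p=1$ on $Y$ and $p=rn+1$ elsewhere. ∎

The algorithm DropOne enumerates the $k$ heaviest items of a solution and gives up one of them. The space gained pays for rounding the weights of all lighter items. Related enumerations of heavy items are used by Bienstock [5] and by Dobzinski and Nisan [9]. We assume $w_1\ge\dots\ge w_n$.

**Algorithm 1** (DropOne).

1. [Light items] For $i\in[n]$ and $0\le b\le n^2$, compute by Bellman's recursion
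$$M_i(b):=\max\Big\{p(X):X\subseteq\{i+1,\dots,n\},\ \sum_{j\in X}\lfloor nw_j/w_i\rfloor\le b\Big\}.$$
2. [Small solutions] Form $p(G)$ for every set $G$ with $|G|<k$ and $w(G)\le c$.
3. [Large solutions] For every set $G$ with $|G|=k$ and $w(G)\le c$, put $i:=\max G$ and $b:=\min\{n^2,\lfloor n(c-w(G))/w_i\rfloor\}$. Form $p(G\setminus\{g\})+M_i(b)$ for all $g\in G$.
4. Return the maximum of the values formed in lines 2 and 3.

**Theorem 1.** *For every integer $k\ge2$, DropOne is a $\frac1k$-approximate pure program for the KP of size $O(n^4+k^2n^k)$.*

**Proof.** Line 1 needs $O(n^4)$ nodes, and each of the $O(n^k)$ sets $G$ needs $O(k^2)$ nodes.

A set $X$ that is admitted by $M_i(b)$ in line 3 satisfies
$$w(X)\le (b+n)\,w_i/n\le c-w(G)+w_i\le c-w(G\setminus\{g\}).$$
Hence every value formed is the profit of a feasible set.

An optimal solution with fewer than $k$ items is found in line 2. Otherwise let $G$ consist of its first $k$ items. Its remaining items are admitted by $M_i(b)$, and the least profitable $g\in G$ has $p_g\le z^*(p)/k$. ∎

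The exponent has the right order.

**Theorem 2.** *Let $k=3t$ for a positive integer $t$, and let $n>k$ be prime. There are weights and a capacity for which every $\varepsilon$-approximate pure program for the KP with $\varepsilon<1/k$ has size at least $(n/k^4)^{t}$.*

**Proof.** Put $B:=kn$ and
$$w_i:=B^t+\sum_{j=1}^t (i^j \bmod n)\,B^{j-1}.$$
The weight of a set of at most $k$ items determines its cardinality and its first $t$ power sums modulo $n$. The $k$-sets have at most $B^t$ different weights. Let $c$ be the most frequent one, and call the $k$-sets of weight $c$ *tight*. No $k+1$ items fit into the knapsack.

By Lemma 1(a), every tight set $X$ is the item set of a derivation. Starting at its root, move to a child with the most item leaves until at most $2t$ item leaves remain. This gives a node of the program and a subtree with item set $A$, where $t\le|A|\le2t$. Assign $X$ to this node.

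Suppose that $X'$, with subtree item set $A'$, is assigned to the same node. Exchanging the two subtrees gives two new derivations. Both have weight at most $c$, so $w(A)=w(A')$. The node therefore determines the cardinalities and the first $t$ power sums of $A$ and of $X\setminus A$.

By Newton's identities, a $t$-subset of $\mathbb Z_n$ is determined by its first $t$ power sums. There are thus at most $n^{|A|-t}$ possibilities for $A$ and at most $n^{2t-|A|}$ for $X\setminus A$. Each node receives at most $n^t$ tight sets, and the size is at least
$$\binom nk\Big/\big((kn)^t\,n^t\big)\ge (n/k^4)^t.\qquad∎$$

## 4. Approximate dynamic programs for the MinKP

The rounding in DropOne has no counterpart for the MinKP, because a single additional item may be arbitrarily expensive. The algorithm Carry keeps the weights exact instead. It cuts them into $r$ digits, solves a problem for each digit, and links these problems by carries. Carries are also used in the Boolean construction of [3].

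We may assume $w_i\le d$ for all $i$. Put $B:=\lfloor d^{1/r}\rfloor+1$, and let $w_i^{(j)}$ and $d^{(j)}$, for $0\le j<r$, be the digits of $w_i$ and $d$ in base $B$. Carries range over $\{-1,0,\dots,n-1\}$. Infinite values can be eliminated when the digraph is built.

**Algorithm 2** (Carry).

1. [Single digits] For $0\le j<r$ and $1\le b\le nB$, compute by Bellman's recursion $M_j(b):=\min\{p(Y):w^{(j)}(Y)\ge b\}$. Put $M_j(b):=0$ for $b\le0$.
2. [Initialization] Put $G_0(0):=0$ and $G_0(e):=\infty$ for $e\ne0$.
3. [Linking] For $j=0,\dots,r-1$ and every carry $e'$, put
$$G_{j+1}(e'):=\min_e\big\{G_j(e)+M_j(d^{(j)}+Be'-e)\big\}.$$
4. Return $G_r(0)$.

**Theorem 3.** *For every positive integer $r$, Carry is a pure program for the MinKP with factor $r$ and size $O(rn^2d^{1/r})$. For every real $r\in[1,n]$ and all weights, factor $r$ can be reached with size $n^{O(1)}2^{O(n\log n/r)}$.*

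**Proof.** Each digit needs $O(n^2B)$ nodes. We claim that $Y$ is a cover if and only if there are carries $e_0=0,e_1,\dots,e_r=0$ with
$$w^{(j)}(Y)\ge d^{(j)}+Be_{j+1}-e_j\qquad(0\le j<r).\tag{3}$$
Multiplying (3) by $B^j$ and summing gives $w(Y)\ge d$. Conversely, the numbers
$$e_j:=\Big\lfloor B^{-j}\sum_{i<j}B^i\big(w^{(i)}(Y)-d^{(i)}\big)\Big\rfloor$$
lie between $-1$ and $n-1$ and satisfy (3). For a cover we have $e_r\ge0$, so $e_r$ can be replaced by 0.

Using an optimal cover for every digit shows $G_r(0)\le rz^*(p)$. On the other hand, $G_r(0)=\sum_jp(Y_j)$ for sets $Y_j$ that satisfy the $j$th inequality of (3) with a common sequence of carries. Their union satisfies all of (3), so $G_r(0)\ge z^*(p)$.

For the last statement, every monotone threshold function of $n$ variables can be described with nonnegative integer weights and a threshold bounded by $2^{O(n\log n)}$ [18]. Apply Carry to this description with $\lfloor r\rfloor$ digits. ∎

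We now show that this tradeoff is close to optimal. Half of the items will have the weights $1,2,4,\dots$, and the others will have random weights. For $Y\subseteq[n]$ and $i\in[n]$ define
$$Y^{(i)}:=(Y\cup[i-1])\setminus\{i\}.$$
If $Y$ has weight exactly $d$ and contains the item $i$ of weight $2^{i-1}$, then $Y^{(i)}$ is not a cover. Near-covers of this kind also appear in [7].

In the spirit of Borodin and Cook [6], we cut a derivation of $Y$ into small pieces. Each $Y^{(i)}$ is ruled out by a single piece, so some piece rules out many of them. For uniformly random $Y$ this is exponentially unlikely (Lemma 2). Our sets $Y$ are not uniform, but polynomials of low degree can hardly tell the difference (Lemma 5). Lemmas 3 and 4 connect these two facts.

A family $\mathcal T$ of subsets of $[n]$ *accepts* $Y$ if $Y$ contains a member of $\mathcal T$. An item $i$ is *critical* for an accepted set $Y$ if $Y^{(i)}$ is not accepted. Put $\Phi_{\mathcal T}(Y):=2^s$ if $Y$ is accepted and has $s$ critical items, and $\Phi_{\mathcal T}(Y):=0$ if $Y$ is not accepted. Unless another distribution is indicated, $\mathbb E$ denotes the average over all subsets of the ground set. The next lemma is a form of the coding lemma of Paturi, Pudlák and Zane [20].

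**Lemma 2.** *Every family $\mathcal T$ satisfies $\mathbb E\,\Phi_{\mathcal T}\le1$.*

**Proof.** Generate a random set $Y$ by deciding on the items $n,n-1,\dots,1$ in turn. When $i$ is reached, $Y^{(i)}$ is already determined. If it is not accepted, include $i$; otherwise toss a fair coin.

An accepted set $Y$ contains each of its critical items $i$, since otherwise $Y\subseteq Y^{(i)}$. Hence it is generated with probability $2^{-n}\Phi_{\mathcal T}(Y)$. These probabilities sum to at most 1. ∎

We regard a function $f$ of $Y$ as a multilinear polynomial in the indicator variables $y_i$, and write $y_K:=\prod_{i\in K}y_i$ and $\|f\|:=(\mathbb Ef^2)^{1/2}$. We use the orthonormal expansion $f=\sum_I\hat f(I)\chi_I$, where $\chi_I(Y):=(-1)^{|I\cap Y|}$. The degree of $f$ is the largest $|I|$ with $\hat f(I)\ne0$.

Our aim is to bound $\Phi_{\mathcal T}$ from above by a polynomial of low degree. The use of squares of polynomials $1-\sum_K y_Kf_K$ comes from Razborov's proof [21] of Bazzi's theorem [2]. That argument needs a degree quadratic in the size of the sets $K$, which is too much here. We therefore apply it at many scales.

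Repeated shrinking of set fragments is familiar from Park and Pham [19], and our counting of surviving sets is related to that of Lovett, Wu and Zhang [17]. Sheshadri [22] uses such shrinking under bounded independence, with a loss that depends on the size of the sets. In Lemma 4 the loss is an absolute constant.

Let $n\ge4$, $\lambda:=\lceil\log_2(n+1)\rceil$, and $h=2^L$ with $2\le h\le n$. For $0\le j\le L$ put
$$\eta_j:=2^{L-j},\qquad D_j:=32L\lambda(L-j)\eta_j.$$
For $j<L$ put $h_j:=6\eta_j$ and $\delta_j:=2^{-2\lambda\eta_j}$. Finally, put $h_L:=0$ and $\delta_L:=1$. Note that $\lambda\ge3$, $L\le\lambda$ and $\sum_j\delta_j\le2$.

A *random chain from level $\ell$* on a set $V$ is a sequence $V=V_\ell\supseteq V_{\ell+1}\supseteq\dots\supseteq V_L$. Each element of $V_i$ is kept in $V_{i+1}$ independently with probability $\frac12$. For $\ell\le j\le L$, a set $K\subseteq V$ is *$j$-admissible* if
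$$|K\cap V_i|\le h_i\quad(\ell\le i<j)\qquad\text{and}\qquad K\cap V_j=\emptyset.$$
Subsets of $j$-admissible sets are $j$-admissible. For a family $\mathcal K$ of subsets of $V$, let $\gamma_j(\mathcal K)$ be the probability that a uniform set $Y\subseteq V$, independent of the chain, contains no $j$-admissible member of $\mathcal K$.

**Lemma 3.** *Let $0\le\ell\le L$ and $V\subseteq[n]$, and let $\mathcal K$ be a family of subsets of $V$ with at most $h_\ell$ elements each. There are polynomials $f_K$ $(K\in\mathcal K)$ in the variables of $V$, of degree at most $D_\ell$ and with $\|f_K\|\le1$, such that*
$$R:=1-\sum_{K\in\mathcal K}y_Kf_K\qquad\text{satisfies}\qquad\|R\|\le\sum_{j=\ell}^L\delta_j\sqrt{\gamma_j(\mathcal K)}.$$
*Here the chain starts from level $\ell$.*

**Proof.** If $\emptyset\in\mathcal K$, take $f_\emptyset=1$ and all other $f_K=0$; then $R=0$. So let $\emptyset\notin\mathcal K$, which gives $\gamma_\ell(\mathcal K)=1$. We use downward induction on $\ell$. For $\ell=L$ the family is empty and $R=1$, as required.

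Let $\ell<L$. For $W\subseteq V$ and $Z\subseteq V\setminus W$ define
$$\mathcal K_{W,Z}:=\{K\cap W:\ K\in\mathcal K,\ K\setminus W\subseteq Z,\ |K\cap W|\le h_{\ell+1}\}.$$
We take $W=V_{\ell+1}$ and $Z=Y\setminus W$. For $j>\ell$, the set $Y$ contains a $j$-admissible member of $\mathcal K$ exactly when $Y\cap W$ contains a $j$-admissible member of $\mathcal K_{W,Z}$. Thus
$$\mathbb E_{W,Z}\,\gamma_j(\mathcal K_{W,Z})=\gamma_j(\mathcal K).\tag{4}$$

Apply the induction hypothesis to $\mathcal K_{W,Z}$ on the ground set $W$. It gives polynomials $g_A^{W,Z}$ $(A\in\mathcal K_{W,Z})$ and the corresponding polynomial $R^{W,Z}$. For each $A$ choose one representative $K\in\mathcal K$ with $K\cap W=A$ and $K\setminus W\subseteq Z$.

For fixed $W$ we define functions on all subsets $Y$ of $V$. Put $f_K^W(Y):=g_A^{W,Z}(Y\cap W)$ if $K$ represents $A$ for $Z=Y\setminus W$, and $f_K^W(Y):=0$ if $K$ is not a representative. Then
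$$1-\sum_Ky_Kf_K^W(Y)=R^{W,\,Y\setminus W}(Y\cap W).\tag{5}$$
Moreover, $\|f_K^W\|\le1$, and $\widehat{f_K^W}(I)=0$ whenever $|I\cap W|>D_{\ell+1}$.

Put $\bar f_K:=\mathbb E_Wf_K^W$. Let $f_K$ be obtained from $\bar f_K$ by deleting all terms $\chi_I$ with $|I|>D_\ell$. Clearly $\|f_K\|\le1$. We have $D_\ell/2-D_{\ell+1}=16L\lambda\eta_\ell$. For $|I|>D_\ell$, Hoeffding's inequality therefore gives
$$\Pr_W\big[|I\cap W|\le D_{\ell+1}\big]\le\exp\big(-2(16L\lambda\eta_\ell)^2/D_\ell\big)\le2^{-16\lambda\eta_\ell}.$$
For these $I$, the Cauchy–Schwarz inequality yields
$$\widehat{\bar f_K}(I)^2\le2^{-16\lambda\eta_\ell}\,\mathbb E_W\widehat{f_K^W}(I)^2.$$
Summing over $I$ shows $\|\bar f_K-f_K\|\le2^{-8\lambda\eta_\ell}$. Since $|\mathcal K|\le(n+1)^{h_\ell}\le2^{6\lambda\eta_\ell}$, it follows that
$$\Big\|\sum_Ky_K(\bar f_K-f_K)\Big\|\le\delta_\ell.\tag{6}$$

Finally, (5), Jensen's inequality, Minkowski's inequality and (4) give
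$$\Big\|1-\sum_Ky_K\bar f_K\Big\|\le\Big(\mathbb E_{W,Z}\|R^{W,Z}\|^2\Big)^{1/2}\le\sum_{j>\ell}\delta_j\sqrt{\gamma_j(\mathcal K)}.$$
Adding (6) proves the assertion. ∎

**Lemma 4.** *If all members of $\mathcal T$ have at most $h$ elements, there is a polynomial $P\ge\Phi_{\mathcal T}$ of degree at most $67\lambda^3h$ with $\mathbb EP\le18$.*

**Proof.** List the members of $\mathcal T$ as $T_1,T_2,\dots$. For an index $a$ and a set $C\subseteq[n]$, let $\mathcal K_{a,C}$ consist of the following subsets of $[n]\setminus T_a$:

- the sets $T_b\setminus T_a$ with $b<a$;
- the sets $T\setminus([i-1]\cup T_a)$ with $i\in C$, $T\in\mathcal T$ and $i\notin T$.

Observe that $T\subseteq Y^{(i)}$ holds if and only if $i\notin T$ and $T\setminus[i-1]\subseteq Y$. Hence a set $Y\supseteq T_a$ contains no member of $\mathcal K_{a,C}$ exactly when $T_a$ is the first member of $\mathcal T$ in $Y$ and all items of $C$ are critical.

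Apply Lemma 3 with $\ell=0$ and $V=[n]\setminus T_a$ to obtain $R_{a,C}$, and put
$$P:=\sum_{a,C}y_{T_a}R_{a,C}^2.$$
The polynomial $R_{a,C}$ equals 1 on every set that contains no member of $\mathcal K_{a,C}$. So an accepted set with $s$ critical items makes at least $2^s$ summands equal to 1, and $P\ge\Phi_{\mathcal T}$. The degree is at most $h+2(h+D_0)\le67\lambda^3h$.

Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb EP=\sum_{a,C}2^{-|T_a|}\|R_{a,C}\|^2\le2\sum_{j=0}^L\delta_j\Gamma_j,\qquad\Gamma_j:=\sum_{a,C}2^{-|T_a|}\gamma_j(\mathcal K_{a,C}).\tag{7}$$
If $C\not\subseteq T_a$, then $\emptyset\in\mathcal K_{a,C}$ and $\gamma_0(\mathcal K_{a,C})=0$. Consequently $\Gamma_0\le|\mathcal T|\le2^{\lambda h}$.

Now let $j\ge1$, and take a random chain from level 0 on $[n]$. A set $T$ with $|T|\le h$ misses $V_j$ with probability at least $(1-2^{-j})^h\ge4^{-\eta_j}$. Given this event, its elements lie in $V_i$ independently, each with probability at most $2^{-i}$, for $i<j$. The conditional probability of $|T\cap V_i|>h_i$ is thus at most
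$$\binom h{6\eta_i}2^{-6i\eta_i}\le(\mathrm e/6)^{6\eta_i}\le2^{-6\eta_i}.$$
These bounds sum to less than $\frac12$. Therefore
$$\Pr[T\text{ is $j$-admissible}]\ge\tfrac12\,4^{-\eta_j}.\tag{8}$$

Choose $Y$ uniformly and independently of the chain. Let $\mathcal E_{a,C}$ be the event that $T_a\subseteq Y$, that $T_a$ is $j$-admissible, and that $Y$ contains no $j$-admissible member of $\mathcal K_{a,C}$. The first two conditions concern only the items of $T_a$, and the third only the other items. By (8),
$$\Pr[\mathcal E_{a,C}]\ge\tfrac12\,4^{-\eta_j}\,2^{-|T_a|}\gamma_j(\mathcal K_{a,C}).$$

Fix the chain, and let $\mathcal T'$ consist of the $j$-admissible members of $\mathcal T$. Recall that admissibility passes to subsets. So $\mathcal E_{a,C}$ implies that $T_a$ is the first member of $\mathcal T'$ in $Y$, and that all items of $C$ are critical with respect to $\mathcal T'$. At most $\Phi_{\mathcal T'}(Y)$ of the events can therefore occur at $Y$. Lemma 2 gives $\sum_{a,C}\Pr[\mathcal E_{a,C}]\le1$, and hence $\Gamma_j\le2\cdot4^{\eta_j}$.

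Substituting in (7) and using $\lambda\ge3$, we obtain
$$\mathbb EP\le2\Big(2^{-\lambda h}+\sum_{0<j<L}2\cdot2^{-4\eta_j}+8\Big)\le18.\qquad∎$$

We now fix the weights. Let $n=2m$, and put
$$w_i:=2^{i-1}\quad(i\le m),\qquad w_{m+1},\dots,w_n\ \text{independent and uniform in }\{1,\dots,2^m\}.\tag{9}$$
For $U\subseteq\{m+1,\dots,n\}$ there is a unique set $S(U)\subseteq[m]$ such that the weight of $Y(U):=U\cup S(U)$ is divisible by $2^m$. Let $\mu$ be the distribution of $Y(U)$ for uniform $U$. The next lemma uses the hashing property of random subset sums, as in [12].

**Lemma 5.** *With probability at least $1-2^{-0.09m}$ over the weights (9), every polynomial $P\ge0$ of degree at most $n/32$ satisfies $\mathbb E_\mu P\le2\,\mathbb EP$.*

**Proof.** For $I\neq\emptyset$ put $b_I:=\mathbb E_\mu\chi_I$. If $I\cap[m]=\emptyset$, then $b_I=0$.

Otherwise consider two sets $U\ne U'$, say with $i\in U\setminus U'$. Once all weights except $w_i$ are fixed, $S(U')$ is fixed and $S(U)$ is uniform. Hence $\chi_I(Y(U))\chi_I(Y(U'))$ has mean 0 over the weights. It follows that $b_I^2$ has mean $2^{-m}$, and $|b_I|$ has mean at most $2^{-m/2}$.

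By the entropy bound for binomial coefficients, there are at most $2^{0.41m}$ sets $I$ with $|I|\le n/32$. Markov's inequality shows that $\sum_{0<|I|\le n/32}|b_I|\le1$ with the stated probability. Since $P\ge0$ implies $|\hat P(I)|\le\mathbb EP$, we then have
$$\mathbb E_\mu P=\mathbb EP+\sum_{I\ne\emptyset}\hat P(I)\,b_I\le2\,\mathbb EP.\qquad∎$$

We can now prove the main result.

**Theorem 4.** *There is an absolute constant $\alpha>0$ such that the following holds for all sufficiently large $n=2m$. With probability at least $1-2^{-0.09m}$ over the weights (9), there is a demand $d\le m2^m$ for which, for every $r\ge1$, every pure program for the MinKP with factor $r$ has size at least*
$$2^{\alpha n/(r\log^3n)}.$$

**Proof.** Fix weights with the property of Lemma 5. Applied to $P=(|Y\cap[m]|-m/2)^2$, this property gives
$$\mu\big(|Y\cap[m]|<m/4\big)\le8/m\le\tfrac12.$$
Every other set in the support of $\mu$ has one of the weights $2^m,2\cdot2^m,\dots,m2^m$. We can therefore choose $d$ among these numbers so that
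$$\mathcal Y:=\{Y(U):\ w(Y(U))=d,\ |S(U)|\ge m/4\}\qquad\text{has}\qquad\mu(\mathcal Y)\ge1/n.\tag{10}$$
Let $h$ be the largest power of 2 with $67\lambda^3h\le n/32$. For large $n$ we have $h\ge2$ and $h=\Omega(n/\log^3n)$.

Consider a program with factor $r$ and size $\sigma$. For each $Y\in\mathcal Y$, fix a derivation as in Lemma 1(b). It uses only items of $Y$ and has at most $rn$ item leaves. As $Y$ is a minimal cover, the derivation uses all items of $Y$. In particular, $\sigma\ge n/8$.

We first cut the derivation into pieces. Working upwards from the leaves, mark a tree node as soon as its subtree contains at least $h/2$ item leaves that do not lie in the subtree of a node marked earlier. Mark the root as well. This produces at most $2rn/h+1$ marks. Then mark every node with two children whose subtrees both contain a mark. This at most doubles the number of marks.

Cut the edge above each marked node. We obtain at most $6rn/h$ *pieces*, each with at most $h$ item leaves. The marked nodes directly below a piece are its *holes*. By the second round of marking, each child of the root of a piece has at most one hole of that piece in its subtree. So a piece has at most two holes.

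The *type* of a piece consists of the program node at its root and the set of program nodes at its holes. There are at most $\sigma^3$ types. For a type $\tau$, let $\mathcal T_\tau$ be the family of item sets of all pieces of type $\tau$, taken over all the fixed derivations. Its members have at most $h$ elements.

Next we assign the items of $Y\cap[m]$ to pieces. For $Y\in\mathcal Y$ and $i\in Y\cap[m]$ we have
$$w(Y^{(i)})\le d-2^{i-1}+(2^{i-1}-1)<d.$$
Call a program node *available* if it has a derivation using only items of $Y^{(i)}$. By Lemma 1(b), the output is not available. In the derivation of $Y$, choose a deepest marked node that is not available, and assign $i$ to its piece. All holes of this piece are available.

Let $\tau$ be the type of this piece. Suppose that some piece of type $\tau$, from any of the fixed derivations, had its item set inside $Y^{(i)}$. Filling its holes with derivations inside $Y^{(i)}$ would make its root available, a contradiction. Hence $\mathcal T_\tau$ does not accept $Y^{(i)}$. It does accept $Y$, so $i$ is critical for $Y$ with respect to $\mathcal T_\tau$.

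At least $n/8$ items are assigned to at most $6rn/h$ pieces. Some piece thus receives at least $h/(48r)$ items, and
$$\sum_\tau\Phi_{\mathcal T_\tau}(Y)\ge2^{h/(48r)}\qquad\text{for all }Y\in\mathcal Y.\tag{11}$$
On the other hand, Lemmas 4 and 5 and the choice of $h$ give $\mathbb E_\mu\Phi_{\mathcal T_\tau}\le36$ for every type. Together with (10) and (11) this yields
$$2^{h/(48r)}\le36\,n\,\sigma^3.$$
For large $n$ we have $36n\le(n/8)^2\le\sigma^2$. Therefore $\sigma\ge2^{h/(240r)}$, which proves the theorem. ∎

For these instances $d\le2^n$, so Carry has size $O(rn^22^{n/r})$ for integer $r$. Apart from the polynomial factor, the exponent in Theorem 4 is thus optimal on them up to a factor $O(\log^3n)$. We have not removed this factor, and we do not have explicit weights with the property of Lemma 5.

The proof uses the program only through Lemma 1(b), and it needs short derivations only for minimal covers. It therefore also applies to the monotone read-$r$ Boolean circuits of Jukna [14], who separated the cases $r=1$ and $r=2$. The threshold function of Theorem 4 requires read-$r$ circuits of size $2^{\Omega(n/(r\log^3n))}$ for every $r$, although it has unrestricted monotone circuits of polynomial size [3].
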